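# Self-Calibrating Platforms for Visual-Inertial Navigation: Obstructions, Classification and Under-Actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degeneracy analysis for visual-inertial navigation systems (VINS) identifies motions under which self-calibration fails. We ask which robots have *any* motion under which it succeeds. We use the 40-parameter model of Yang, Geneva, Zuo and Huang, with a radial-tangential rolling-shutter camera, and assume noise-free continuous-time data, constant biases and landmarks that fill an open set. For every controllable analytic kinematic platform, holonomic or not, we prove that there are exactly three obstructions: an axis about which the rig never spins, a fixed pivot, and a rig-fixed plane of constant inclination whose fall line the accelerometer must follow. If one is present, every motion is degenerate. Otherwise some motion determines the calibration, trajectory and metric scene globally, up to yaw and translation, and generic motions have only these four unobservable directions. Consequently, an ideal wheeled vehicle can self-calibrate on every analytic height field except a plane or a sphere, and two revolute joints suffice exactly when their axes are skew. One motor suffices, and so does a frictionless spring-loaded linkage with none. We also classify serial arms with revolute and prismatic joints, and show that a drag-free multirotor can self-calibrate exactly when its accelerometer is off the center of mass.

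## 1 Introduction

Yang et al. (2022) study a VINS that estimates its IMU intrinsics, camera intrinsics, spatial extrinsics, time offset and readout time online. They find that these parameters are observable under fully excited motion, and list primitive motions under which they are not. Because under-actuated robots readily fall into such motions, they advise against online calibration of IMU intrinsics and spatial extrinsics on most of them.

A robot may fail because it happened to move badly, or because its construction permits nothing better. Planning can repair the first failure, while the second requires a change of hardware or environment. A list of bad motions cannot certify that a constrained robot has a good one. Neither can a statement about generic free motion, which such a robot cannot perform.

We therefore classify the platforms themselves. Under the idealizations of Sections 3 and 4, our contributions are:

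- A proof that three geometric obstructions account for all degenerate kinematic platforms (Theorem 1).
- A dichotomy: either all motions of such a platform are degenerate, or generic motions are observable and some motion is globally identifying.
- Complete answers for wheeled vehicles on height fields, serial arms and drag-free multirotors.
- A linkage with one degree of freedom (DoF) that calibrates all 40 parameters, with one motor or with none.

Section 2 reviews earlier work, and Sections 3 and 4 give the models. Section 5 reduces the question to a linear identity, which Section 6 solves. Section 7 treats common platforms, and Sections 8 and 9 discuss the results.

## 2 Related Works

### 2.1 Observability and Degeneracy

Mirzaei and Roumeliotis (2008) and Kelly and Sukhatme (2011) established observability of IMU-camera extrinsics under sufficient excitation. The closest work to ours is Yang et al. (2022), who showed that a constant gyroscope or accelerometer channel hides IMU intrinsics. Two of our obstructions act through this mechanism. Further degenerate motions have been identified for multiple IMUs (Yang et al. 2023), wheel odometry (Ćaran et al. 2026) and delayed measurements (Kelly et al. 2026). These works exhibit bad motions. Our main result is a converse for platforms.

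### 2.2 Calibration on Constrained Platforms

Preiss et al. (2018) optimize trajectories for self-calibration numerically. In monocular hand-eye calibration, rotation about a fixed point is known to hide scale (Andreff et al. 2001; Song et al. 2026), and our pivot obstruction is the same ambiguity. Song et al. also characterize the translation and scale ambiguities of that problem, and give an example in which a ramp removes planar degeneracy. They are given the metric poses of the carrier. Here the estimator knows neither those poses nor the constraints of the platform.

### 2.3 Camera Self-Calibration

Sturm (1997) classified the motions that leave a projective ambiguity in a camera with constant intrinsics. Nistér et al. (2005) studied the recovery of a central lens, up to a homography, from image motion. Appendix B follows this stratified approach and uses the uncalibrated gyroscope to remove the projective ambiguity.

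## 3 Sensing Models

### 3.1 IMU Model

The rig frame is the camera frame, and $\lfloor\cdot\rfloor$ denotes the cross-product matrix. The pose and twist are

$$T=\begin{bmatrix}R&p\\0&1\end{bmatrix},\qquad \Xi=T^{-1}\dot T=\begin{bmatrix}\lfloor\omega\rfloor&v\\0&0\end{bmatrix}.$$

The accelerometer sits at $r$ and has velocity $w=v+\omega\times r$ in the rig frame. Gravity $g\ne0$ is known. With $\gamma=R^\top g$ and $\Lambda=\lfloor\dot\omega\rfloor+\lfloor\omega\rfloor^2$, the specific force and the readings are

$$a=\dot w+\omega\times w+\gamma=R^\top\ddot p+\Lambda r+\gamma,\tag{1}$$

$$\omega_m=B\omega+Ga+b_g,\qquad a_m=Aa+b_a.\tag{2}$$

The biases are constant, and $A,B$ have positive determinant. By RQ factorization, the 27 entries of $A,B,G$ are equivalent to the 24 intrinsics of model *imu22* of Yang et al. (2022) together with the IMU-camera rotation.

### 3.2 Camera Model

A landmark $X$ has rig coordinates $y=R^\top(X-p)$, bearing $x=y/|y|$ and normalized coordinates $\xi=(y_1,y_2)/y_3$. Its pixel is

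$$z=h(x)=K\big[(1+k_1|\xi|^2+k_2|\xi|^4)\xi+|\xi|^2\tau+2(\tau\cdot\xi)\xi\big]+z_0,\tag{3}$$

where $K$ is positive diagonal and $\tau\in\mathbb R^2$ is the tangential distortion. The field of view is an open set of bearings with $x_3>0$, which $h$ maps diffeomorphically onto the image. A pixel exposed at time $t$ is stamped $t-t_d-t_rm(z)$, where the normalized row $m$ is a nonconstant affine function.

The 40 parameters are $A,B,G,r,t_d,t_r$ and the eight coefficients of $h$. Landmarks fill an open subset of space, without occlusion, and some are in view from every pose that the platform can take. The data are the IMU readings and the stamped pixel tracks.

### 3.3 Indistinguishability

A *competitor* is a smooth trajectory, with biases, parameters and landmark positions $\hat X$, that reproduces the data. It need not obey any platform constraint. It satisfies

$$\hat a=Ma+c,\qquad \hat\omega=D\omega+Ea+d,\tag{4}$$

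$$\hat z_X(t+\Delta)=z_X(t),\qquad \Delta=\alpha+\beta\, m(z_X(t)),\tag{5}$$

where $\alpha=\hat t_d-t_d$ and $\beta=\hat t_r-t_r$. The constants $(M,D,E,c,d)$ are coordinates for its version of (2), and equal $(I,I,0,0,0)$ at the truth.

A *variation* is a solution of (4)–(5) linearized at the truth. For finitely many observations, the variations form the null space of the observability matrix of Yang et al. (2022), built with the exact transition matrix. Global yaw and translation form the *gauge*. We call a motion

- **observable** if some finite set of observations gives a null space of dimension exactly four;
- **identifying** if every competitor agrees with the truth, up to gauge, in its trajectory, biases, parameters and an open set of landmarks.

In the second case, every landmark seen along two different lines is determined by triangulation.

## 4 Platform Models

A *kinematic platform* is a system

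$$\dot q=\textstyle\sum_i u_if_i(q),\qquad T=T(q),$$

on a connected analytic manifold, with $f_i$ and $T$ analytic. Its *admissible* motions are those produced by smooth controls $u$. We assume controllability: an admissible motion joins any two configurations.

A *drag-free multirotor* has center of mass $p_c$, a unit thrust axis $e$ fixed in the rig, and dynamics

$$\ddot p_c=u_0Re-g,\qquad \dot R=R\lfloor\omega\rfloor,$$

with smooth controls $u_0>0$ and $\omega$.

A platform of either kind is **self-calibrating** if both of the following hold:

1. Some admissible motion, at rest outside a bounded time interval, is identifying.
2. From every initial state, the controls that give observable motions are open and dense among the admissible controls in $C^\infty([0,1])$.

By the second property, observable motions survive any feasible strict bounds on speed, steering or thrust.

A platform is **degenerate** if no admissible motion is observable or identifying.

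## 5 Observability Analysis

Call an analytic arc $T(t)$, $t\in J$, *informative* if $\omega(t)$ spans $\mathbb R^3$ and the identity

$$Na+c=\Lambda\rho+R^\top\eta\tag{6}$$

has no nonzero constant solution $N\in\mathbb R^{3\times3}$, $c,\rho,\eta\in\mathbb R^3$. By analyticity, its subarcs are also informative. On such an arc $a$ satisfies no affine relation. Moreover $v\not\equiv0$, since otherwise $(I,0,r,g)$ solves (6).

We often use the following fact.

> $(\ast)$ If $\omega$ spans $\mathbb R^3$, no nonzero vector is constant in both the world and rig frames, because $\omega$ would be parallel to it.

**Proposition 1.** *Suppose a smooth motion runs through an informative arc and later retraces it, so that $T(t^\ast-t)=T(t)$ for $t\in J$. Then it is observable. If it is defined for all time and is at rest for all sufficiently negative times, it is also identifying.*

*Proof.* See Appendix B. ∎

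**Lemma 1.** *Consider finitely many homogeneous linear systems in constant unknowns, with coefficients analytic in the platform state, $u$ and $\dot u$. Suppose none has a nonzero solution common to all admissible motions. Then there is one analytic admissible arc on which none has a nonzero solution.*

**Proposition 2.** *A platform with an informative admissible arc is self-calibrating.*

*Proofs.* See Appendix C. ∎

## 6 Degenerate Platform Identification

### 6.1 Three Obstructions

An obstruction in Table 1 is present if its condition holds on all admissible motions, with the same constant $n\ne0$ or $r_0$.

**Table 1.** Obstructions to self-calibration.

| Obstruction | Condition | Hidden quantity |
|---|---|---|
| O1: spinless axis | $n\cdot\omega=0$ | gyroscope intrinsics |
| O2: pivot | $v+\omega\times r_0=0$ | scale of the scene |
| O3: fall line | $n\cdot w=n\cdot(\omega\times w)=n\cdot(\omega\times\gamma)=0$ | accelerometer intrinsics |

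To interpret O3, suppose O1 is absent and put $\nu=Rn$. Then O3 says that $\nu\cdot g$ is constant and that the accelerometer's velocity is orthogonal to $\nu$ and $\dot\nu$. By $(\ast)$, $\nu$ moves on a horizontal circle, so by analyticity that velocity is always orthogonal to $\nu$ and $g\times\nu$. Thus *the rig plane $n^\perp$ keeps a constant inclination, and the accelerometer moves only along its direction of steepest slope.*

**Theorem 1.** *A controllable analytic kinematic platform is degenerate if it has one of O1–O3, and is self-calibrating otherwise.*

### 6.2 Completeness of the List

A kinematic platform can traverse a path $T(s)$ with any timing $s(t)$. In this subsection $\omega$ and $w$ are rates per unit $s$, and a prime denotes $d/ds$. Substituting (1) into (6) gives

$$\ddot s\,\psi+\dot s^2(\psi'+\chi)+\varepsilon=0,\tag{7}$$

where

$$\psi=Nw-\omega\times\rho,\qquad \chi=N(\omega\times w)-\omega\times(\omega\times\rho),\qquad \varepsilon=N\gamma+c-R^\top\eta.$$

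**Lemma 2.** *On an analytic path along which none of O1–O3 holds, $\psi=\chi=\varepsilon=0$ implies $(N,c,\rho,\eta)=0$.*

*Proof.* **Case $\rho=0$.** Here $Nw=N(\omega\times w)=0$, and $w\not\equiv0$ because there is no pivot. If $\omega\times w\equiv0$, then $N\omega\equiv0$ and $N=0$. Otherwise $\ker N$ has dimension at least two. In both cases $N=bn^\top$ with $n\ne0$.

The vector $R^\top\eta=c+(n\cdot\gamma)b$ lies on a line and on a sphere, so it is constant. By $(\ast)$, $\eta=0$. If $b\ne0$, the three equations give O3. Hence $N=0$ and $c=0$.

**Case $\rho\ne0$.** Scale the solution and rotate the rig frame so that $\rho=e_3$. The range of $N$ contains the vectors $\omega\times\rho$, which span $\rho^\perp$. It also contains $\omega\times(\omega\times\rho)$, whose third component is $-|\omega\times\rho|^2$. So $N$ has an inverse $L$, and $w=L(\omega\times\rho)$. The equation $\chi=0$ says that

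$$\Phi(\omega):=\omega\times L(\omega\times\rho)-L\big(\omega\times(\omega\times\rho)\big)$$

vanishes along the path.

A nonzero quadratic form vanishing on $\omega(s)$ is irreducible over $\mathbb C$. Otherwise one linear factor would vanish identically, giving O1. Since $\omega(s)$ takes infinitely many directions, Bézout's theorem shows that any two such forms are proportional. The vector coefficients of the quadratic map $\Phi$ are therefore parallel to one another.

With $S=L_{22}-L_{11}$ and $S'=-L_{12}-L_{21}$, the coefficients of $\omega_1\omega_3$, $\omega_2\omega_3$ and $\omega_1\omega_2$ are

$$(S,\,S',\,-L_{31}),\qquad (S',\,-S,\,-L_{32}),\qquad(-L_{32},\,-L_{31},\,-S').$$

The first two force $S=S'=0$, and the third then forces $L_{31}=L_{32}=0$. There is no $\omega_3^2$ term, so the components of $\Phi$ are binary forms. These are reducible and must vanish. The coefficient of $\omega_1^2$ now gives $Le_3=e_1\times Le_2$. Hence

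$$L=\lambda_0I+\lambda_1\lfloor\rho\rfloor .$$

If $\lambda_1=0$, then $r-\lambda_0\rho$ is a pivot. So $\lambda_1\ne0$. Put $\bar\eta=(g-\lambda_0\eta)/\lambda_1$. Applying $L$ to $\varepsilon=0$ shows that

$$\rho\times R^\top\eta-R^\top\bar\eta\quad\text{is constant}.\tag{8}$$

The unit vector $\nu=R\rho$ is nonconstant by $(\ast)$. Taking the $\rho$-component and the squared norm of (8), we find that

$$\nu\cdot\bar\eta\qquad\text{and}\qquad(\nu\cdot\eta)^2+2\bar\eta\cdot(\nu\times\eta)$$

are constant.

Suppose $\eta$ and $\bar\eta$ are independent. Then $\nu$ traces an arc of a circle about $\bar\eta$. As a function of the angle on that circle, $(\nu\cdot\eta)^2$ has a nonzero second harmonic, which the term linear in $\nu$ cannot cancel.

So $\eta$ and $\bar\eta$ are dependent. Since $g=\lambda_0\eta+\lambda_1\bar\eta$, we have $\eta=jg$ and $\bar\eta=\bar jg$ with $(j,\bar j)\ne0$. By (8), $(j\lfloor\rho\rfloor-\bar jI)\gamma$ is constant. This matrix has rank at least two, so $\gamma$ lies on a line and on a sphere. It is therefore constant, contradicting $(\ast)$. ∎

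The last case nearly produces a fourth obstruction. In it, the rig point $r-\lambda_0\rho$ moves with velocity $\lambda_1\nu\times\dot\nu$, which is the classical formula for a curve of constant torsion with binormal $\nu$. Such paths satisfy $\psi=\chi=0$, and only gravity excludes them.

*Proof of Theorem 1.* Each obstruction gives, for every admissible motion, a curve of competitors that is not tangent to the gauge.

- Under O1, replace $B$ by $B+bn^\top$, with $b$ small.
- Under O2, the point $p_0=p+Rr_0$ is fixed. Dilate the landmarks and the camera path about $p_0$ by a factor $\lambda$, and set $\hat r=r+(\lambda-1)r_0$. The bearings and the accelerometer's path are unchanged.
- Under O3, $n\cdot a$ is constant by (1). Replace $(A,b_a)$ by $(A+bn^\top,\ b_a-(n\cdot a)b)$.

Conversely, suppose no obstruction is present. Write O2 homogeneously as $\lambda v+\omega\times r_0=0$, noting that a nonzero solution with $\lambda=0$ implies O1. Lemma 1 gives an analytic path on which O1–O3 all fail.

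A solution of (6) common to all admissible motions satisfies (7) for arbitrary $\dot s$ and $\ddot s$. Hence $\psi=\chi=\varepsilon=0$, and the solution is zero by Lemma 2. Applying Lemma 1 to (6) and to $n\cdot\omega=0$ gives an informative arc. Proposition 2 completes the proof. ∎

### 6.3 Discussion on the Obstructions

Each obstruction occurs without the other two. A free body that cannot roll has only O1. A ball joint has only O2, although it can excite all six IMU channels independently. A vertical lift carrying an upright pan-tilt head whose axes meet at the accelerometer has only O3.

Under O2 the lever arm $r$ is hidden together with the scale, unless the pivot is the optical center. In that case the ambiguity above changes only the scene.

## 7 Application to Common Platforms

### 7.1 Ground Vehicles

An ideal wheeled vehicle drives and turns on a surface, with its chassis following the tangent frame at a contact point. Take $e_1$ as the heading and $e_3$ as the normal. At the contact point,

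$$v=u_1e_1,\qquad \omega=u_1\Omega+u_2e_3,\qquad \Omega=(\tau_g,-\kappa_n,0),$$

where $\kappa_n$ and $\tau_g$ are the normal curvature and geodesic torsion of the heading.

**Corollary 1.** *On a connected analytic height field, and for every mounting of the rig, the vehicle is degenerate if the terrain is part of a plane or a sphere. Otherwise it is self-calibrating.*

*Proof.* A plane gives O1, and the center of a sphere is a pivot. Any other terrain has an open set of non-umbilic points. At such a point $\Omega$ traces a circle as the heading turns, so it spans $e_3^\perp$. This excludes O1.

Turning in place forces a pivot to have the form $\ell e_3$. Its velocity under driving is

$$u_1(1-\ell\kappa_n,\,-\ell\tau_g,\,0),\tag{9}$$

which cannot vanish for all headings. This excludes O2.

Suppose O3 holds. Turning in place on a slope forces $n\parallel e_3$. Then $n\cdot w=0$ puts the accelerometer at some $\ell e_3$, so $w$ is given by (9). The condition $n\cdot(\omega\times w)=0$ becomes $\kappa_n=\ell(\kappa_n^2+\tau_g^2)$.

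The principal curvatures on the non-umbilic set are therefore $0$ and $1/\ell$, so this set is locally a circular cylinder. Its normals sweep an arc of a great circle. They have constant inclination only if they are horizontal, which is impossible on a height field. ∎

### 7.2 Serial Arms

**Corollary 2.** *A serial arm with revolute and prismatic joints, each ranging over an open interval, is degenerate if one of the following holds in all configurations. Otherwise it is self-calibrating.*

1. *All revolute axes are parallel.*
2. *There is no prismatic joint, and all axes pass through one point.*
3. *All prismatic joints are vertical. All revolute axes pass through the accelerometer, and each is vertical or parallel to one horizontal direction fixed in the rig.*

*In particular, an arm consisting of two revolute joints is self-calibrating exactly when its axes are skew.*

*Proof.* The three cases give O1, O2 and O3 respectively.

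Suppose two joints have nonparallel angular rates $\omega^{(1)},\omega^{(2)}$ in some configuration. Since

$$\partial_1\omega^{(2)}-\partial_2\omega^{(1)}=-\omega^{(1)}\times\omega^{(2)},$$

no constant $n\neq0$ is always orthogonal to both. So O1 implies case 1. A pivot must be stationary under every joint, so O2 implies case 2.

Suppose only O3 holds. Let $\theta$ be the azimuth of $\nu=Rn$, and let $f(\theta)$ be the unit direction of the fall line. The accelerometer's position has differential $f(\theta)\varpi$ for some one-form $\varpi$.

If $f$ is not vertical, then $f$ and $f'$ are independent, and taking the exterior derivative gives $d\theta\wedge\varpi=0$. Where $d\theta\neq0$, move one revolute joint that changes $\theta$. The accelerometer then follows a circle or stays fixed. The tangents of a circle are coplanar, whereas $f(\theta)$ sweeps a proper cone, so it stays fixed. Thus $\varpi=0$ on a dense set, and the accelerometer is a pivot, a contradiction.

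Hence $f$ is vertical, $\nu$ is horizontal, and the accelerometer stays on a vertical line. Moving one joint at a time gives case 3. ∎

### 7.3 One Actuator, or None

Gear a pan joint to a tilt joint whose axis is offset by $\ell\ne0$. The attitude is $R_z(s)R_x(s)$, and a reference point on the tilt axis is at $\ell R_z(s)e_2$. At that point, per unit $s$,

$$\omega=(1,\sin s,\cos s),\qquad v=-\ell e_1,\qquad \gamma=|g|(0,\sin s,\cos s).$$

Clearly O1 fails. A pivot would require $v\cdot\omega=0$. O3 would require $n\parallel e_1$, but $w_1=-\ell+r_3\sin s-r_2\cos s$ is not identically zero. **This one-motor head is therefore self-calibrating for every mounting and every interval of travel.** Timing matters: at constant crank speed $\omega_1$ is constant and the motion is degenerate.

The motor can be replaced by a spring.

**Corollary 3.** *Let $T(s)$ be an analytic $2\pi$-periodic path with none of O1–O3. Let it move freely with energy $\frac12\mathcal I(s)\dot s^2+V(s)+\frac12ks^2$, where $k>0$ and where $\mathcal I>0$ and $V$ are analytic and $2\pi$-periodic. Then every nonconstant periodic oscillation is observable. Any smooth motion that starts from rest and includes one full oscillation is identifying.*

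*Proof.* During a swing of energy $\mathcal E$, we have $\dot s^2=Y(s):=(2\mathcal E-2V-ks^2)/\mathcal I$ and $\ddot s=Y'/2$. With these substitutions, (7) extends analytically to all real $s$. It is a quadratic polynomial in $s$ with periodic coefficients, so each coefficient vanishes.

The coefficient of $s$ is $-k\psi/\mathcal I$, so $\psi=0$. The coefficient of $s^2$ then gives $\chi=0$, and the remainder gives $\varepsilon=0$. By Lemma 2 the swing is informative. The return swing retraces it, so Proposition 1 applies. ∎

### 7.4 Multirotors

**Theorem 2.** *A drag-free multirotor is degenerate if its accelerometer is at the center of mass, and is self-calibrating otherwise.*

*Proof.* Let $\ell\in\mathbb R^3$ be the accelerometer's offset from the center of mass, so that $a=u_0e+\Lambda\ell$. If $\ell=0$, then $n\cdot a=0$ for $n\perp e$, and $A$ can be replaced by $A+bn^\top$.

Let $\ell\ne0$, and suppose (6) holds on all admissible motions. The instantaneous values of $R,u_0,\omega,\dot\omega$ are independent. Varying $R$ gives $\eta=0$. Varying $u_0$ with $\Lambda=0$ gives $Ne=0$ and $c=0$.

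Varying $\dot\omega$ gives $N(b\times\ell)=b\times\rho$ for all $b$. Taking $b=\ell$ shows that $\rho=\lambda\ell$, and hence $N=\lambda I$ on $\ell^\perp$. Taking $\omega\perp\ell$ gives $N\ell=\lambda\ell$. So $N=\lambda I$, and $Ne=0$ forces $\lambda=0$. Lemma 1 and Proposition 2 now apply. ∎

## 8 Discussion: Is Under-Actuation the Obstacle?

The number of actuators does not decide whether self-calibration is possible. A three-motor gimbal with concurrent axes fails, while the one-motor head of Section 7.3 succeeds. The remedies are geometric: offset a joint axis, drive onto a banked surface, or move the accelerometer off the center of mass.

These results concern exact data. By continuity, a platform close to an obstruction has a nearly singular observability matrix, and noise or bias drift can overwhelm the weak directions. The losses of accuracy that Yang et al. (2022) measured on aerial and urban datasets are therefore compatible with our theorems.

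## 9 Conclusions and Future Work

With exact data, constant biases and an open set of landmarks, a controllable analytic kinematic platform can fully self-calibrate a VINS unless it has a spinless axis, a pivot or a fall-line constraint. This settles the question for ideal wheeled vehicles and serial arms, and the same reduction settles it for drag-free multirotors.

We proved global uniqueness for motions that retrace an informative arc, and first-order observability for generic motions. Quantitative error bounds near the obstructions remain open, as do platforms with dissipative dynamics, whose motions cannot always be retraced.

## Appendix A: Auxiliary Lemmas

**Lemma 3.** *Suppose a twist leaves the bearings of a set of points stationary, and these bearings fill an open set. Then the twist is zero.*

*Proof.* The hypothesis is $y\times(\omega\times y+v)=0$. Its inner product with $v$ gives $(v\cdot\omega)|y|^2=(\omega\cdot y)(v\cdot y)$ on an open cone, hence identically. Since $|y|^2$ is irreducible, $\omega=0$ or $v=0$. The remaining vector is parallel to all the bearings, so it also vanishes. ∎

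**Lemma 4.** *For lenses of the form (3), suppose $\hat h(Qx)=h(x)$ on an open set, with $Q\in O(3)$ and both bearings in view. Then $Q=I$ and the lens parameters agree. Likewise, if $\delta h+Dh\,(o\times x)=0$ on an open set, then $o$ and the parameter variations vanish.*

*Proof.* A lens is a rational map on the projective plane with poles exactly on $x_3=0$. So $Q=\operatorname{diag}(Q_0,1)$. The linear terms give $\hat KQ_0=K$, whence $Q_0=I$. The coefficients of (3) determine the parameters.

In the coordinates $\xi$, the field $o\times x$ is

$$(o_2,-o_1)+o_3(-\xi_2,\xi_1)+l\,\xi,\qquad l=o_2\xi_1-o_1\xi_2.$$

Let $h_j$ be the top homogeneous part of $h$, so that $j\in\{1,2,3,5\}$. The terms of degree $j+1$ give $j\,l\,h_j+(\delta h)_{j+1}=0$.

- For $j=3,5$, the second term is absent.
- For $j=2$, it is $\delta k_1|\xi|^2K\xi$. Evaluating at a nonzero root of $l$ gives $\delta k_1=0$.
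- For $j=1$, the equation makes $\delta\tau$ parallel to every $\xi$, so $\delta\tau=0$.

In each case $l=0$. The diagonal and off-diagonal linear terms then give $\delta K=0$ and $o_3=0$. So $\delta h=0$, and all parameter variations vanish. ∎

The next lemma removes the projective ambiguity. Its parameter $\epsilon$ is $1$ for competitors and $0$ for variations.

**Lemma 5.** *Let $\omega,u,\pi:J\to\mathbb R^3$ be analytic, with $\omega$ spanning $\mathbb R^3$, $u\not\equiv0$ and $\dot\pi=-\omega\times\pi$. Let $\epsilon\in\{0,1\}$, and let $\lambda_i$ be constants with $m_i=1+\epsilon\lambda_i>0$. Suppose that*

- *$u_1\pi_1=u_2\pi_2=u_3\pi_3=:\sigma$;*
- *the six functions $u_i\pi_j$, $i\ne j$, span a space of dimension at most three;*
- *for cyclic $(i,j,k)$,*

$$m_iu_i\pi_j+m_ju_j\pi_i=(\lambda_j-\lambda_i)\omega_k.\tag{10}$$

*Then $\pi=0$ and $\lambda_1=\lambda_2=\lambda_3$.*

*Proof.* The second conclusion follows from the first and (10). Suppose $\pi\ne0$. Its norm is constant, so its direction is nonconstant, since otherwise $\omega\parallel\pi$.

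**Case $\sigma\equiv0$.** For each $i$, either $u_i$ or $\pi_i$ vanishes identically. Exactly one $\pi_i$ does so, say $\pi_3$. Then $u_1=u_2=0$ and $u_3\not\equiv0$. By (10),

$$m_3u_3\pi_1=(\lambda_1-\lambda_3)\omega_2,\qquad m_3u_3\pi_2=(\lambda_3-\lambda_2)\omega_1,$$

and both differences are nonzero. The equation $\dot\pi_3=0$ reads $\omega_1\pi_2=\omega_2\pi_1$. It follows that $\pi_1/\pi_2$ is constant, a contradiction.

**Case $\sigma\not\equiv0$.** Now $u_i=\sigma/\pi_i$, so the six ratios $\pi_j/\pi_i$ span a space $W$ of dimension at most three. A linear relation among them is a nontrivial cubic equation for $\pi$. The direction of $\pi$ therefore traces an arc of an irreducible plane algebraic curve.

Regard $W$ as a complex space of meromorphic functions on the normalization of that curve, and take a zero of a nonconstant ratio. The nonzero elements of $W$ have at most three distinct orders there. If every ratio had nonzero order, the orders would be $\pm b,\pm b',\pm(b+b')$ with $b,b'>0$, which are at least four values.

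So, after cyclic relabeling, $\pi_1/\pi_2$ has order zero, and the orders in $W$ are exactly $-b,0,b$. Either $\pi_3/\pi_1$ and $\pi_3/\pi_2$, or their inverses, both have the highest order $b$. Two elements of highest order are proportional. Hence $\pi_1/\pi_2$ is constant, and $\pi_3/\pi_1$ is not.

Put $\Pi_i=\pi_i^2$. Equation (10) becomes

$$\sigma(m_i\Pi_j+m_j\Pi_i)=(\lambda_j-\lambda_i)\,\omega_k\pi_i\pi_j,$$

so the $\lambda_i$ are distinct. Constancy of $\pi_1/\pi_2$ gives $(\Pi_1+\Pi_2)\omega_3=\pi_3(\pi_1\omega_1+\pi_2\omega_2)$. With $s_1=\lambda_3-\lambda_2$ and $s_2=\lambda_3-\lambda_1$, this is

$$\frac{(\Pi_1+\Pi_2)(m_1\Pi_2+m_2\Pi_1)}{s_2-s_1}=\frac{\Pi_1(m_2\Pi_3+m_3\Pi_2)}{s_1}-\frac{\Pi_2(m_3\Pi_1+m_1\Pi_3)}{s_2}.$$

The coefficient of $\Pi_3$ must vanish, so $(\Pi_1,\Pi_2)\propto(s_1m_1,s_2m_2)$. What remains is

$$(s_1m_1+s_2m_2)(s_1+s_2)-m_3(s_2-s_1)^2=0.$$

Since $m_1=m_3-\epsilon s_2$ and $m_2=m_3-\epsilon s_1$, the left side equals $2s_1s_2(m_1+m_2)$. This is nonzero, a contradiction. ∎

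## Appendix B: Proof of Proposition 1

We use two classical results.

- A local diffeomorphism of the plane that maps segments to segments is locally projective. A vector field that does so to first order is an infinitesimal projective map. These are the point symmetries of $y''=0$ (Olver 1995).
- If correspondences between two views with distinct centers determine the fundamental matrix, any two reconstructions differ by a projective map of space, except at points on the baseline (Hartley and Zisserman 2004, Theorem 10.1).

Shrink $J$ and choose a ball of landmarks that stays in view. If the camera path is straight, choose the ball off that line. "Even" and "odd" refer to $t\mapsto t^\ast-t$. Thus $T$ and $a$ are even, and $\Xi$ is odd. We treat competitors and variations in parallel.

### B.1 Time Offset and Readout Time

*Competitors.* By (5) and Lemma 3, the competitor is at rest for very negative times. A resting rig stays at rest exactly as long as its IMU readings stay constant. So both rigs leave rest at the same instant, say $t=0$.

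Suppose $\Delta>0$ at a pixel occupied by a landmark at $t=0$. Then (5) keeps the competitor's images of all nearby landmarks fixed until some positive time, contradicting Lemma 3. If $\Delta<0$ there, (5) keeps the true images fixed until some positive time, with the same contradiction. So $\Delta$ vanishes on an open set of pixels, and $\alpha=\beta=0$.

*Variations.* Write $\delta T=T\zeta$. Subtracting the linearized equations (5) at $t$ and $t^\ast-t$ cancels the lens and landmark terms. Hence the twist

$$\zeta(t)-\zeta(t^\ast-t)+2\Delta\,\Xi(t)$$

leaves the landmark's bearing $x$ stationary. Its translation part is $v_0+2\Delta v$, where $v_0$ does not depend on the landmark. Varying the depth shows that this vector is parallel to $x$, so it vanishes for $x\notin\operatorname{span}(v_0,v)$. At a time when $v\ne0$, this gives $\beta=0$.

By Lemma 3, $\zeta+\alpha\Xi$ is even. Therefore $\delta a$ is an even function minus $\alpha\dot a$. By (4), $\delta a$ is even, while $\dot a$ is odd and not identically zero. So $\alpha=0$.

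### B.2 The Lens up to a Homography

The competitor's bearings are now $\phi(x)$, where $\phi=\hat h^{-1}\circ h$. A variation moves bearings by the field $Y=-(Dh)^{-1}\delta h$. Shrink $J$ so that some open set $U$ of bearings is covered by the ball at all times.

The epipoles $R(t_1)^\top(p(t_2)-p(t_1))$ take infinitely many directions. Otherwise, by analyticity, they are all parallel to one vector $e_0$. Exchanging $t_1$ and $t_2$ then shows that $Re_0$ is constant, contradicting $(\ast)$.

Landmarks on a ray through $p(t_2)$ share a pixel at time $t_2$. Their competitors are therefore collinear, and so are the competitor's bearings at time $t_1$. For a variation the same holds to first order. In normalized coordinates, this gives

$$\det\big(D\phi\,b,\ D^2\phi(b,b)\big)=0,\qquad\text{respectively}\qquad\det\big(b,\ D^2Y(b,b)\big)=0,$$

whenever the direction $b$ points toward an epipole.

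Each expression is a binary cubic in $b$. At a generic point of $U$ it has four distinct roots, so it vanishes identically. Hence, on a smaller $U$, the map $\phi$ is a homography and $Y$ is an infinitesimal homography. In both cases we denote the $3\times3$ matrix by $H$.

### B.3 The Scene up to a Projective Map

Shrink $J$ and the ball so that all bearings lie in $U$ and the ball avoids the baseline of two views with distinct centers. We now use homogeneous coordinates for $X$.

*Competitors.* The correspondences fill an open part of the irreducible epipolar hypersurface, so they determine the fundamental matrix. The competitor's two centers are distinct, since neither image determines the other. Thus $\hat X\propto FX$ for an invertible $F$.

*Variations.* Absorb $H$ into the variations of the two camera matrices $P_i$, so that $\delta P_iX+P_i\delta X\propto P_iX$. Choose coordinates with $P_1X=(X_1,X_2,X_3)$ and $P_2X=(X_1,X_2,X_4)$. By subtracting a linear function of $X$ from $\delta X$, we may assume that $\delta P_1$ and the last row of $\delta P_2$ vanish.

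The first view gives $\delta X=(0,0,0,\ast)$ modulo $X$. The second gives $(l_1(X),l_2(X),\ast)\propto(X_1,X_2,X_4)$, with $l_i$ linear. Hence $l_i=\lambda X_i$ and $\ast=\lambda X_4$ for a constant $\lambda$. So $\delta X=FX$ modulo $X$, for a constant matrix $F$.

A linear map that is pointwise proportional to a camera matrix on an open set is a multiple of it. At all times of both passes, we therefore have

$$Z:=\hat T^{-1}FT=\begin{bmatrix}\mu H&0\\ \pi^\top&\kappa\end{bmatrix},\quad\text{respectively}\quad Z:=T^{-1}FT-\zeta=\begin{bmatrix}\mu I+H&0\\ \pi^\top&\kappa\end{bmatrix}.\tag{11}$$

The last row of $Z$ is the last row of $F$ times $T$. In particular $\dot\pi=-\omega\times\pi$. The scalar $\mu$ is fixed by $\det Z=\det F$, respectively by $\operatorname{tr}Z=\operatorname{tr}F$. So $Z$ is an analytic function of $T$, and $\hat T$, respectively $\zeta$, is even.

The even part of the gyroscope equation in (4) is $Ea+d=0$, which forces $E=0$ and $d=0$. Its odd part is $\hat\omega=D\omega$. For variations we similarly obtain $\delta E=0$, $\delta d=0$ and $\delta\omega=\delta D\,\omega$.

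### B.4 The Scene up to a Similarity

*Competitors.* Rotate the two rig frames so that $H=\pm\operatorname{diag}(H_1,H_2,H_3)$ with $H_i>0$. The upper blocks of $\dot Z=Z\Xi-\hat\Xi Z$ give $\kappa\hat v=\mu Hv$ and

$$u\pi^\top=\sigma I+\lfloor\omega\rfloor-H^{-1}\lfloor\hat\omega\rfloor H,\qquad u=v/\kappa,\quad\sigma=-\dot\mu/\mu.$$

The diagonal entries equal $\sigma$, and the off-diagonal entries are linear in $\omega$. For cyclic $(i,j,k)$, they are

$$u_i\pi_j=-\omega_k+\frac{H_j}{H_i}\hat\omega_k,\qquad u_j\pi_i=\omega_k-\frac{H_i}{H_j}\hat\omega_k.$$

Eliminating $\hat\omega_k$ gives (10) with $\epsilon=1$ and $\lambda_i=H_i^2-1$.

*Variations.* Here $\dot Z=[Z,\Xi]-\delta\Xi$, so

$$v\pi^\top=-\dot\mu I+[H,\lfloor\omega\rfloor]-\lfloor\delta\omega\rfloor.$$

Rotate the rig frame so that $H+H^\top=\operatorname{diag}(\lambda_i)$. The diagonal entries are again equal, and the off-diagonal entries are linear in $\omega$. The symmetric part gives (10) with $\epsilon=0$ and $u=v$.

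In both cases Lemma 5 gives $\pi=0$ and equal $\lambda_i$. Hence $\kappa$ and $\mu$ are constant. Return to the original frames and normalize $F$. Then

$$Z=\operatorname{diag}(\lambda Q,1),\qquad\text{respectively}\qquad Z=\operatorname{diag}(\delta\lambda\,I+\lfloor o\rfloor,0),$$

with $\lambda>0$ and $Q\in O(3)$. By Lemma 4, $Q=I$, respectively $o=0$, and the lens parameters are determined. Equation (11) now says that

$$\hat R=OR,\qquad\hat p=\lambda Op+p_0,\qquad\hat X=\lambda OX+p_0\tag{12}$$

for a constant rotation $O$, or that the variation is tangent to this family.

### B.5 Scale, Gravity and IMU Parameters

Substituting (12) into (1) and (4) gives

$$(M-\lambda I)a+c=\Lambda(\hat r-\lambda r)+R^\top(O^\top g-\lambda g).$$

This is (6), so all four constants vanish. From $O^\top g=\lambda g$ we get $\lambda=1$, and $O$ is a yaw. Then $M=I$, $c=0$ and $\hat r=r$. Since $\hat\omega=\omega$ spans $\mathbb R^3$, also $D=I$. Integrating the IMU readings extends the agreement to all times. The linearized equation again has the form (6), so every variation is a gauge direction.

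It remains to select finitely many observations. Apart from its landmarks, a variation is specified by 55 numbers. Each landmark restricts them to a subspace, and finitely many observation times achieve this restriction. Finitely many landmarks then achieve the intersection of these subspaces, which is the gauge. Including two views with parallax for each chosen landmark also fixes its variation. ∎

## Appendix C: Proofs of Lemma 1 and Proposition 2

### C.1 Splicing Motions

On both kinds of platform, the time reversal of an admissible motion is admissible. Moreover, sufficiently short pieces of finitely many admissible motions can be spliced into one. The result can be placed on $[0,1]$ with any initial state, or made to rest outside a bounded interval.

For a kinematic platform, extend each piece so that it slows to rest at both ends. Join the pieces by controllability, traversing the connecting paths as fast as necessary.

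For the multirotor we use differential flatness (Mellinger and Kumar 2011). Join the pieces of $p_c$ smoothly. A generic curve in $\mathbb R^3$ misses a given point, so a small perturbation inside the gaps ensures $\ddot p_c+g\ne0$. This determines $u_0$ and $Re$. The attitudes with given $Re$ form a circle, so $R$ can be matched smoothly at both ends of each gap. Hovering supplies the rest states.

### C.2 Proof of Lemma 1

By finite dimensionality, finitely many instants of admissible motions give each system full column rank. Splice neighborhoods of these instants into one motion, and approximate its control in $C^1$ by a polynomial. The resulting motion is analytic, and a sufficiently close approximation preserves the ranks. ∎

### C.3 Proof of Proposition 2

Splice a piece of the informative arc with its reversal. By Proposition 1, this gives an identifying motion that rests outside a bounded interval. It also gives an observable motion on $[0,1]$ from any initial state.

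Fix an initial state and a nonzero minor of corank four in the observability matrix of that motion. Multiply each row by a fixed power of the landmark's depth to clear denominators. The minor is then defined whether or not the landmarks are in view. For polynomial controls, it is analytic in the control coefficients, the observation times and the landmark positions.

The admissible polynomial controls of degree at most $j$ form a connected open set. For the multirotor this set is convex. For a kinematic platform it contracts to zero through $u(t)\mapsto\lambda u(\lambda t)$, $0\le\lambda\le1$. By approximation, the minor is not identically zero on this set when $j$ is large. It is therefore nonzero on a dense subset.

For a control in that subset, choose a short time window and a ball of landmarks that stays in view during it. By analyticity, the minor is nonzero for some times in the window and some landmarks in the ball. The four gauge directions always lie in the null space, so the motion is observable.

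Polynomials are dense in $C^\infty([0,1])$, so the observable controls are dense. They are open because both visibility and the nonvanishing of a minor persist under small perturbations. ∎
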